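\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par}

\DeclareMathOperator{\Pers}{Pers}
\DeclareMathOperator{\pers}{pers}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Persistence Spheres: Bi-Continuity One Point at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Pegoraro's theorem that persistence spheres are Lipschitz with respect to the 1-Wasserstein distance and have a continuous inverse on their image. The inverse is handled by induction on the number of points of the limit diagram. Three values of the sphere detect a point near a vertex of its convex hull, and that point is then matched and removed. No convergence theorem for measures, lift zonoids or optimal transport is used, and pointwise convergence of the spheres suffices. The original statement omits a lower bound on the weighting near the diagonal and is false without it. We show that this bound is necessary, so the proof covers every weighting for which bi-continuity holds, including all the examples for which it was asserted.
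\end{abstract}

\noindent\textbf{Keywords:} Topological Data Analysis, Persistence Diagrams, Persistence Spheres, Lift Zonoid, Inverse Continuity

\section{Introduction}

In Topological Data Analysis, the shape of a dataset is often summarized by a persistence diagram (PD). This is a finite multiset of points above the diagonal of the plane, each giving the birth and death of a homology class \citep{EH}. Most learning methods need inputs in a vector space, so one would like to represent diagrams by vectors without changing which sequences of diagrams converge.

\paragraph{Persistence Spheres.}
\citet{GM} proposed to represent a weighted diagram by the support function of its lift zonoid. \citet{P25} introduced weightings adapted to the 1-Wasserstein distance $W_1$ and named the resulting functions on $\Ss^2$ persistence spheres. The main result of that paper (Theorems 2 and 3, combined in Corollary 1) is that the representation is \emph{bi-continuous}: it is Lipschitz, and its inverse is continuous. Our numbering and comments refer to the arXiv version.

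\paragraph{Earlier Proofs: Convergence of Measures.}
The harder half is the continuity of the inverse. The argument of \citet{P25} rests on two general theorems. The first identifies Hausdorff convergence of lift zonoids with weak convergence plus uniform integrability \citep{KM,HN}. The second identifies $W_1$-convergence with vague convergence plus convergence of total persistence \citep{DL}. A truncation argument links the two. Later, \citet{P26} replaced the weighting by a signed augmentation on the diagonal and proved inverse continuity at compactly supported measures, with a local H\"older bound based on Sobolev estimates. That work concerns a different map, which we do not treat.

\paragraph{Main Contributions.}
We replace both general theorems by an induction built on one identity. Writing $t_+=\max\{t,0\}$, for real numbers $\varepsilon,b,c$ we have
\begin{equation}\label{eq:key}
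(\varepsilon+b+c)_+-2b_+-2c_+=\max\{\varepsilon-|b|-|c|,\;-2b_+-2c_+\},
\end{equation}
because $t-2t_+=-|t|$. Take for $b,c$ affine coordinates centered at a point $q$ of the limit diagram, such that the whole diagram lies in the quadrant $b,c\le0$. The left side shows that the weighted sum of this function over any diagram is determined by three values of its sphere, and that the sum is positive for the limit diagram. The right side shows that the function is positive only near $q$. The approximating diagrams must therefore have a point near $q$, which we match with $q$ and remove.

Only the empty diagram is then left to consider. This case reveals a hypothesis missing from the original statement, which we call non-degeneracy. Remark~\ref{rmk:hyp} gives a counterexample without it. Proposition~\ref{prop:nec} shows that all our hypotheses for the inverse are forced by bi-continuity.

Some ingredients are familiar. Our proof of the Lipschitz half is the usual one for linear representations of diagrams; see, e.g., \citet{DP}. Recovering a finitely supported measure from finitely many projections goes back to \citet{Renyi}. Isolating the outermost point of a finite set with a ReLU unit is a standard device in neural network interpolation \citep[e.g.,][]{Zhang}, and the positive part of \eqref{eq:key} is the usual pyramid-shaped bump. We are not aware of an earlier use of this induction to prove inverse continuity.

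\section{Preliminaries}

\subsection{Convex Sets and Support Functions}

The support function of a nonempty compact convex set $A\subset\R^3$ is $h_A(v)=\max_{a\in A}\langle v,a\rangle$. It is additive under the Minkowski sum $\oplus$. For two such sets, the Euclidean Hausdorff distance satisfies
\begin{equation}\label{eq:hausdorff}
d_H(A,B)=\max_{v\in\Ss^2}|h_A(v)-h_B(v)|;
\end{equation}
see \citet[Section 1.8]{Schneider}. This is the only result we quote, and it serves only to translate statements about spheres into statements about zonoids.

\subsection{Persistence Diagrams}

Let $X=\{(x,y)\in\R^2\mid x<y\}$. For $p=(x,y)\in X$, let $\pers(p)=(y-x)/2$, the $\ell^\infty$ distance from $p$ to the diagonal. Set $B_r=\{p\in X\mid\|p\|_2\le r\}$ and $B_r^c=X\setminus B_r$.

\begin{defi}
A PD is a measure $\mu=\sum_{i=1}^N\delta_{p_i}$, where $N\ge0$ and the points $p_i\in X$ need not be distinct. For $Z\subset X$ we set $\Pers_Z(\mu)=\int_Z\pers\,d\mu$, and $\Pers=\Pers_X$.
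\end{defi}

All integrals in this paper are thus finite sums.

\begin{defi}
A partial matching between $\mu=\sum_i\delta_{p_i}$ and $\nu=\sum_j\delta_{q_j}$ is a bijection $\gamma:I\to J$ between subsets of the two index sets. Its cost is
\[
\sum_{i\in I}\|p_i-q_{\gamma(i)}\|_\infty+\sum_{i\notin I}\pers(p_i)+\sum_{j\notin J}\pers(q_j).
\]
The 1-Wasserstein distance $W_1(\mu,\nu)$ is the least cost of a partial matching.
\end{defi}

Nothing can be matched to the empty diagram $0$, and any matching can be extended by a new pair. Hence
\begin{equation}\label{eq:W}
W_1(\mu,0)=\Pers(\mu),\qquad
W_1(\mu+\delta_p,\nu+\delta_q)\le W_1(\mu,\nu)+\|p-q\|_\infty.
\end{equation}

\subsection{Lift Zonoids of Discrete Measures}

For $p=(x,y)$ we write $(1,p)=(1,x,y)$.

\begin{defi}[\citealp{KM}]
The lift zonoid of $\sigma=\sum_{i=1}^Nw_i\delta_{p_i}$, with $w_i>0$, is the sum of segments $Z_\sigma=\bigoplus_i[0,w_i(1,p_i)]\subset\R^3$. The empty sum is $\{0\}$.
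\end{defi}

\section{Persistence Spheres}

A \emph{weighting} is a function $\omega:X\to(0,\infty)$. We set $\Gamma_\omega(p)=\omega(p)(1,p)$ and, for a PD $\mu=\sum_i\delta_{p_i}$, we set $\mu^\omega=\sum_i\omega(p_i)\delta_{p_i}$. The next three definitions are due to \citet{P25}; see Remark~\ref{rmk:conv} for conventions.

\begin{defi}
The persistence sphere $\varphi^\omega_\mu$ is the restriction of $h_{Z_{\mu^\omega}}$ to $\Ss^2$. Explicitly,
\begin{equation}\label{eq:PS}
\varphi^\omega_\mu(v)=\sum_i\langle v,\Gamma_\omega(p_i)\rangle_+=\int\langle v,(1,p)\rangle_+\,d\mu^\omega(p).
\end{equation}
\end{defi}

\begin{defi}\label{def:stable}
A weighting is \emph{stable}, with constants $C,C'>0$, if for all $p,q\in X$
\[
\|\Gamma_\omega(p)-\Gamma_\omega(q)\|_2\le C\|p-q\|_\infty,\qquad
\|\Gamma_\omega(p)\|_2\le C'\pers(p).
\]
\end{defi}

A stable weighting is continuous, being the first coordinate of $\Gamma_\omega$.

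\begin{defi}
A weighting is \emph{effective} if every sequence of PDs $\{\mu_n\}$ satisfies
\begin{equation}\label{eq:eff}
\lim_{r\to\infty}\sup_n\int_{B_r^c}\|p\|_2\,d\mu_n^\omega(p)=0
\quad\Longrightarrow\quad
\lim_{r\to\infty}\sup_n\Pers_{B_r^c}(\mu_n)=0.
\end{equation}
\end{defi}

Effectiveness constrains $\omega$ only at infinity. Its counterpart on bounded sets is the following.

\begin{defi}
A weighting is \emph{non-degenerate} if for every $r>0$ there is a constant $M_r>0$ such that $\pers\le M_r\,\omega$ on $B_r$.
\end{defi}

The three examples for which \citet{P25} asserts inverse continuity all have this property.

\begin{prop}\label{prop:ex}
The weightings $\lambda(p)=\pers(p)/\|(1,p)\|_2$, $\frac2\pi\arctan(\lambda/K)$ with $K>0$, and $y-x$ are continuous, effective and non-degenerate.
\end{prop}

\subsection{Continuity Theorems}

The two halves of bi-continuity are as follows. Proofs are in Appendix~\ref{app:proofs}.

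\begin{teo}\label{teo:stable}
If $\omega$ is stable with constants $C,C'$, then all PDs $\mu,\nu$ satisfy
\[
d_H(Z_{\mu^\omega},Z_{\nu^\omega})=\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_\infty\le\max\{C,C'\}\,W_1(\mu,\nu).
\]
\end{teo}

\begin{teo}\label{teo:inverse}
Let $\omega$ be continuous, effective and non-degenerate, and let $\mu_n,\mu$ be PDs. If $\varphi^\omega_{\mu_n}\to\varphi^\omega_\mu$ pointwise on $\Ss^2$, then $W_1(\mu_n,\mu)\to0$. In particular, this holds if $d_H(Z_{\mu_n^\omega},Z_{\mu^\omega})\to0$.
\end{teo}

No bound is assumed on the number or position of the points of the $\mu_n$. The hypotheses on $\omega$ exclude no bi-continuous case:

\begin{prop}\label{prop:nec}
Let $\omega$ be any weighting. If $\mu\mapsto\varphi^\omega_\mu$ is continuous for the uniform norm, then $\omega$ is continuous. If $\|\varphi^\omega_{\mu_n}\|_\infty\to0$ always implies $W_1(\mu_n,0)\to0$, then $\omega$ is effective and non-degenerate.
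\end{prop}

Since $\Ss^2$ has area $4\pi$, these three results immediately give the following.

\begin{cor}
Let $\omega$ be a stable weighting.
\begin{itemize}
\item For every $s\in[1,\infty]$ and all PDs $\mu,\nu$, we have
$\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_{L^s}\le(4\pi)^{1/s}\max\{C,C'\}\,W_1(\mu,\nu)$.
\item The map $\mu\mapsto\varphi^\omega_\mu$ is injective, with an inverse on its image that is continuous for the uniform norm, if and only if $\omega$ is effective and non-degenerate.
\end{itemize}
\end{cor}

\begin{rmk}\label{rmk:hyp}
Theorem 3 of \citet{P25} lists effectiveness as its only hypothesis. Neither of our other two hypotheses can be dropped.

\emph{Non-degeneracy.} Write $\Gamma_\lambda=\pers\cdot u$, where $u(p)=(1,p)/\|(1,p)\|_2$. Since $Du(w)\perp u$, $\|Du(w)\|_2\le\|w\|_2/\|(1,p)\|_2$ and $\lambda^2\le\frac12$, we have
\begin{equation}\label{eq:lambda}
\|\Gamma_\lambda\|_2=\pers,\qquad
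\|D\Gamma_\lambda(w)\|_2^2\le(\tfrac12+\lambda^2)\|w\|_2^2\le\|w\|_2^2.
\end{equation}
As $X$ is convex, $\lambda$ is stable. Now let $\omega(p)=\min\{1,\|p\|_2\}\,\lambda(p)$. The new factor is Lipschitz, is at most $1$, and differs from $1$ only on $B_1$, where $\Gamma_\lambda$ is bounded. So $\omega$ is stable and effective, with values in $(0,1]$. However, for $\mu_n=n\,\delta_{(-1/n,\,1/n)}$ and $n\ge2$,
\[
\|\varphi^\omega_{\mu_n}\|_\infty=\sqrt2/n\to0,\qquad W_1(\mu_n,0)=1.
\]
The step that fails in the original proof is the choice of a cutoff equal to $1$ on $B_r$: such a function cannot have compact support in $X$.

\emph{Continuity.} Fix $q\in X$, and let $\omega=\lambda$ at $q$ and $\omega=\lambda/2$ elsewhere. Being comparable to $\lambda$, this weighting is effective and non-degenerate. If $q_n\to q$ with $q_n\ne q$, the spheres of $2\delta_{q_n}$ converge uniformly to that of $\delta_q$, while $W_1(2\delta_{q_n},\delta_q)\ge\pers(q_n)\to\pers(q)>0$.
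\end{rmk}

\begin{rmk}\label{rmk:conv}
We have fixed three conventions of \citet{P25} as follows.
\begin{itemize}
\item Weightings are declared there to be positive on all of $\R^2$, although the examples vanish on the diagonal. We use only their values on $X$. A weighting that is continuous and positive on all of $\R^2$ is non-degenerate by compactness, so Theorem~\ref{teo:inverse} covers it too.
\item The norm defining $C$ is not named in the definition there. We use $\|\cdot\|_\infty$, as in $W_1$. For a Euclidean Lipschitz constant $C$, Theorem~\ref{teo:stable} gives $\max\{\sqrt2\,C,C'\}$. The factor $\sqrt2$ also appears in the original proof, until its last step, and cannot be omitted. Indeed, by \eqref{eq:lambda}, $\lambda$ has Euclidean constants $C=C'=1$. The diagrams $\delta_{(-1,1)}$ and $\delta_{(-2,2)}$ have $W_1=1$, while their zonoids are non-parallel segments from the origin of lengths $1$ and $2$, so $d_H>1$.
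\item Our $W_1$ is the standard distance of \citet{DL}, with which \citet{P25} identifies the one in that paper. In particular, copies of a multiple point may be matched to different points.
\end{itemize}
\end{rmk}

\section{Conclusion}

Inverse continuity of persistence spheres follows from three elementary facts: a vertex of the convex hull of a diagram is detected by three ReLU units, removing a point subtracts its sphere, and small spheres come from diagrams of small total persistence. Only the last requires more of the weighting than positivity and continuity, and it holds exactly for effective, non-degenerate weightings. The induction relies on diagrams being finite with integer multiplicities, as they are in \citet{P25}. It does not recover the general convergence theorem for lift zonoids of integrable measures.

\appendix

\section{Proofs of the Results}\label{app:proofs}

The four proofs below are independent of one another.

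\begin{restate}{Proposition~\ref{prop:ex}}
The weightings $\lambda$, $\frac2\pi\arctan(\lambda/K)$ and $y-x$ are continuous, effective and non-degenerate.
\end{restate}

\begin{proof}
Continuity is clear. Each weighting satisfies $\omega\ge\kappa\lambda$ for some $\kappa>0$. For the second, this follows from $\lambda\le1$ and the concavity of $\arctan$ on $[0,\infty)$. Thus $\kappa\pers(p)\le\omega(p)\|(1,p)\|_2$. On $B_r$ we have $\|(1,p)\|_2\le1+r$, which gives non-degeneracy. On $B_1^c$ we have $\|(1,p)\|_2\le\sqrt2\,\|p\|_2$, which gives \eqref{eq:eff}.
\end{proof}

\begin{restate}{Theorem~\ref{teo:stable}}
If $\omega$ is stable, then $d_H(Z_{\mu^\omega},Z_{\nu^\omega})=\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_\infty\le\max\{C,C'\}\,W_1(\mu,\nu)$.
\end{restate}

\begin{proof}
The equality is \eqref{eq:hausdorff}. For $v\in\Ss^2$, the map $z\mapsto\langle v,z\rangle_+$ is $1$-Lipschitz and vanishes at $0$. So, for an optimal matching $\gamma:I\to J$, formula \eqref{eq:PS} gives
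\[
|\varphi^\omega_\mu(v)-\varphi^\omega_\nu(v)|
\le\sum_{i\in I}\|\Gamma_\omega(p_i)-\Gamma_\omega(q_{\gamma(i)})\|_2
+\sum_{i\notin I}\|\Gamma_\omega(p_i)\|_2
+\sum_{j\notin J}\|\Gamma_\omega(q_j)\|_2.
\]
By Definition~\ref{def:stable}, this is at most $\max\{C,C'\}$ times the cost of $\gamma$.
\end{proof}

\begin{restate}{Theorem~\ref{teo:inverse}}
If $\omega$ is continuous, effective and non-degenerate, and $\varphi^\omega_{\mu_n}\to\varphi^\omega_\mu$ pointwise, then $W_1(\mu_n,\mu)\to0$.
\end{restate}

\begin{proof}
Every affine function on $\R^2$ is a non-negative multiple of $p\mapsto\langle v,(1,p)\rangle$ for some $v\in\Ss^2$. By \eqref{eq:PS}, the hypothesis therefore says that
\begin{equation}\label{eq:affine}
\int a_+\,d\mu_n^\omega\to\int a_+\,d\mu^\omega\qquad\text{for every affine }a:\R^2\to\R.
\end{equation}
We use induction on the number of points of $\mu$, counted with multiplicity.

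\smallskip
\emph{The empty diagram.} Let $\mu=0$. Summing \eqref{eq:affine} over $a=1,\pm x,\pm y$ gives
\[
m_n:=\int(1+|x|+|y|)\,d\mu_n^\omega\to0.
\]
The $n$-th integral in \eqref{eq:eff} is at most $m_n$, and for each fixed $n$ it vanishes when $r$ is large. So the premise of \eqref{eq:eff} holds, and hence so does its conclusion. By \eqref{eq:W} and non-degeneracy,
\[
W_1(\mu_n,0)=\Pers(\mu_n)\le M_r\,m_n+\sup_k\Pers_{B_r^c}(\mu_k).
\]
Letting $n\to\infty$ and then $r\to\infty$ gives $W_1(\mu_n,0)\to0$.

\smallskip
\emph{Removing a point.} Let $\mu\ne0$, and let $q=(x_0,y_0)$ be the highest of its rightmost points. For a small enough $t>0$, both affine functions
\[
b=x-x_0,\qquad c=x-x_0+t(y-y_0)
\]
are $\le0$ at every point of $\mu$. Note that $|b|+|c|$ is the distance to $q$ in a norm on $\R^2$. For $\varepsilon>0$, set
\[
f=(\varepsilon+b+c)_+-2b_+-2c_+.
\]
Then $f\ge0$ at every point of $\mu$ and $f(q)=\varepsilon$, so $\int f\,d\mu^\omega>0$. By \eqref{eq:affine}, for all large $n$ we have $\int f\,d\mu_n^\omega>0$, so $f$ is positive at some point of $\mu_n$. By \eqref{eq:key}, that point satisfies $|b|+|c|<\varepsilon$.

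In particular, $\mu_n\neq0$ for large $n$. Let $q_n$ be a point of $\mu_n$ minimizing $|b|+|c|$. Since $\varepsilon$ was arbitrary, $q_n\to q$. By \eqref{eq:PS} and the continuity of $\omega$, for every $v\in\Ss^2$,
\[
\varphi^\omega_{\mu_n-\delta_{q_n}}(v)=\varphi^\omega_{\mu_n}(v)-\langle v,\Gamma_\omega(q_n)\rangle_+
\;\longrightarrow\;
\varphi^\omega_{\mu}(v)-\langle v,\Gamma_\omega(q)\rangle_+=\varphi^\omega_{\mu-\delta_q}(v).
\]
The PD $\mu-\delta_q$ has one point fewer than $\mu$. So \eqref{eq:W} and the induction hypothesis give
\[
W_1(\mu_n,\mu)\le W_1(\mu_n-\delta_{q_n},\mu-\delta_q)+\|q_n-q\|_\infty\to0.\qedhere
\]
\end{proof}

\begin{restate}{Proposition~\ref{prop:nec}}
If $\mu\mapsto\varphi^\omega_\mu$ is continuous, so is $\omega$. If $\|\varphi^\omega_{\mu_n}\|_\infty\to0$ always implies $W_1(\mu_n,0)\to0$, then $\omega$ is effective and non-degenerate.
\end{restate}

\begin{proof}
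The first claim follows from $\omega(p)=\varphi^\omega_{\delta_p}(1,0,0)$ and $W_1(\delta_p,\delta_q)\le\|p-q\|_\infty$. For the second, we argue by contraposition, using $W_1(\nu,0)=\Pers(\nu)$ and $\|\varphi^\omega_\nu\|_\infty\le\int\|(1,p)\|_2\,d\nu^\omega$.

If non-degeneracy fails, there are $r>0$ and points $p_j\in B_r$ with $\omega(p_j)<\pers(p_j)/j$. Let $\nu_j=\lceil1/\pers(p_j)\rceil\,\delta_{p_j}$. Then $1\le\Pers(\nu_j)\le1+r$, while $\|\varphi^\omega_{\nu_j}\|_\infty\le(1+r)^2/j\to0$.

If \eqref{eq:eff} fails for a sequence $\{\mu_n\}$, there are $\varepsilon>0$ and indices $n_j$, $j\ge1$, such that the restriction $\nu_j$ of $\mu_{n_j}$ to $B_j^c$ has $\Pers(\nu_j)\ge\varepsilon$. Yet the premise of \eqref{eq:eff} gives
\[
\|\varphi^\omega_{\nu_j}\|_\infty\le\sqrt2\,\sup_n\int_{B_j^c}\|p\|_2\,d\mu_n^\omega(p)\to0.\qedhere
\]
\end{proof}

\end{document}
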